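# The Exact Failure Exponent of ℓ_q-Recovery with Pre-Gaussian Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix $0<q\le1$ and let an $m\times N$ matrix have independent, identically distributed, nondegenerate pre-Gaussian entries. Let $F$ be the probability that $\ell_q$-minimization fails to recover some $s$-sparse vector. We determine the limit of $F^{1/m}$ when $s\to\infty$, $N/m\to\infty$, and $s\ln(N/m)/m$ has a finite limit. It is the larger of two explicit quantities, one independent of the distribution and the other determined by its atoms. For large $s$ and $N/s$, this gives the optimal constants in a theorem of Foucart and Lai. If moreover the entries have a bounded density and $s\ln(N/m)=o(m)$, then $F$ decays superexponentially, and we find $F^{1/m}$ up to a factor $1+o(1)$.

## 1 Introduction

A basic task in Compressed Sensing is to reconstruct an $s$-sparse vector $x\in\mathbb R^N$ from $y=Ax$, where $A$ is an $m\times N$ matrix with $m\ll N$. For $0<q\le1$, one may try to do so by solving

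$$\underset{z\in\mathbb R^N}{\text{minimize}}\ \|z\|_q\quad\text{subject to }Az=y.\tag{P$_q$}$$

We take the entries of $A$ to be independent copies of a pre-Gaussian random variable $\xi$. This means that $\mathbf E\xi=0$ and that, for some $b>0$, $\mathbf E|\xi|^n\le n!\,b^n$ for all $n\ge1$. We always exclude the case $\xi=0$ almost surely. Our object of study is

$$F:=\mathbf P\big(\text{some $s$-sparse $x$ is not the unique solution of (P$_q$) with }y=Ax\big).$$

Foucart and Lai [7] proved that, if $\xi$ has an even density and $q\le1/3$, then

$$F\le2\exp(-c_1m)\qquad\text{whenever}\qquad m\ge c_2\,s\ln(N/s),$$

with constants $c_1,c_2$ depending on the distribution. The published version [8] reaches $q=1$. Lecué and Mendelson [10], Dirksen, Lecué and Rauhut [4], and Abdalla and Kümmerle [1] later showed that control of logarithmically many moments suffices for this order of $m$. In these results the constants are not sharp, and the bound on $F$ is at best $e^{-cm}$ with an unspecified $c$.

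More is known for Gaussian matrices. Chartrand and Staneva [3] showed that the coefficient of $s\ln(N/s)$ may be taken proportional to $q$, and Wang, Xu and Tang [18] bounded the $\ell_q$-thresholds when $s$, $m$, $N$ are proportional. The work closest to ours concerns $q=1$. By counting faces of projected polytopes, Donoho and Tanner [5, 6] obtained the sufficient condition $m>(2e+o(1))\,s\ln(N/m)$, together with exponential upper bounds on $F$. Stojnic [14] computed large deviation rates for the $\ell_1$-recovery of one fixed vector in proportional dimensions.

In this paper, we find the exact exponential rate of $F$ for every $q\in(0,1]$ and every pre-Gaussian distribution. To our knowledge, this rate was not known for any $q<1$, even for Gaussian matrices. With the convention $0^0=1$, set

$$\Delta_q:=\Big(\frac q2\Big)^{2/q}\,\frac{8^{2/q-1}(1-q)^{2/q-2}}{(2-q)^{4/q-2}},\qquad J(x):=\begin{cases}\frac12(x-1-\ln x),&0<x\le1,\\ 0,&x\ge1,\end{cases}$$

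$$I_q(\rho):=\max\big\{0,\ J(\Delta_q\,\rho^{2/q-1})-\rho\big\},\qquad I_q(0):=\infty.$$

With $\xi'$ an independent copy of $\xi$, set also

$$p_\xi:=\max\{\mathbf P(\xi=0),\ \mathbf P(\xi=\xi')\}<1.$$

The main result is the following.

**Theorem 1.1** *Let $0<q\le1$, and let the entries of $A$ be independent copies of a pre-Gaussian random variable $\xi$. Suppose that*

$$s\to\infty,\qquad N/m\to\infty,\qquad \rho:=\frac{s\ln(N/m)}{m}\to\rho_0\in[0,\infty).$$

*(a) One has $F^{1/m}\to\max\{e^{-I_q(\rho_0)},\,p_\xi\}$.*

*(b) If $\rho_0=0$ and $\xi$ has a bounded density, then $F^{1/m}=(1+o(1))\sqrt{e\Delta_q}\;\rho^{1/q-1/2}$.*

No symmetry is required, and (a) needs no density. The optimal constants in the theorem of Foucart and Lai follow.

**Corollary 1.1** *Let $q$ and $\xi$ be as above, and let $c_1,c_2>0$ satisfy $c_1<\min\{I_q(1/c_2),\ln(1/p_\xi)\}$. There is an integer $s_0$, depending only on $q$, $c_1$, $c_2$ and the distribution, such that, for all $1\le s\le N$,*

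$$F\le\exp(-c_1m)\qquad\text{whenever}\qquad m\ge c_2\,(s+s_0)\ln(s_0+N/s).$$

*If $c_1>\min\{I_q(1/c_2),\ln(1/p_\xi)\}$, no such $s_0$ exists.*

For $N\ge2s$, this contains the theorem of [7]. It also shows that the distribution influences the optimal constants only through its atoms. Some $c_1>0$ is admissible exactly when $c_2>1/\rho_q$, where $\rho_q$ solves $J(\Delta_q\rho^{2/q-1})=\rho$. Here are three values.

| $q$ | $1$ | $1/2$ | $1/3$ |
|---|---|---|---|
| $\Delta_q$ | $2$ | $32/729$ | $2^{13}/5^{10}$ |
| $1/\rho_q$ | $2e$ | $\approx0.966$ | $\approx0.585$ |

For instance, $I_{1/3}(1)\approx2.04$, so $(c_1,c_2)=(2,1)$ is admissible for $q=1/3$ and every pre-Gaussian distribution with a density. For $q=1$ and Laplace entries, $F^{1/m}$ is asymptotic to $\min\{1,\sqrt{2e\rho}\}$ throughout the range of Theorem 1.1. For random signs, the rate is the same as for Gaussian entries until it reaches $\ln2$, and then it stays there. This last phenomenon recalls Tikhomirov's theorem on singular sign matrices [15].

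The argument goes as follows. Recovery fails when the image of an $s$-sparse vector can be cancelled by the other columns at no greater $\ell_q$-cost. The constant $\Delta_q$ measures how large an image can typically be cancelled, and $J$ is the price of making an image that small. Section 2 collects lemmas. Section 3 bounds the probability of cancellation from above. There we reveal the cancelling vector in order of decreasing coefficients and apply a union bound at a well-chosen intermediate stage, in the manner familiar from Derrida's generalized random energy model. Section 4 constructs null vectors with the matching probability. It borrows two ideas from sparse regression codes, namely successive approximation [17] and a second moment argument over one column per group [16]. Section 5 concludes.

## 2 Preliminaries

The dimensions vary as in Theorem 1.1, and all statements concern sufficiently large dimensions. In Sections 2–4, we assume that **either $\rho_0>0$, or $\rho_0=0$ and $\xi$ has a bounded density.**

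We normalize $\mathbf E\xi^2=1$. Then $\Lambda(\theta):=\ln\mathbf Ee^{\theta\xi}$ is smooth near $0$, with $\Lambda(\theta)=\theta^2/2+O(|\theta|^3)$. We write

$$L:=\ln(N/m),\qquad k:=m/L,\qquad B:=A/\sqrt k,\qquad \sigma:=\rho^{1/2-1/q},\qquad\delta:=\Delta_q/\sigma^2.$$

Thus $\rho=s/k$, $k\to\infty$, $k=o(m)$, and $\sigma\to\sigma_0\in(0,\infty]$. For $w\in\mathbb R^N$ and $r\in\mathbb R^m$, put

$$[w]_p:=\frac{\|w\|_p^p}{k},\qquad |r|_p:=\Big(\frac1m\sum_{i=1}^m|r_i|^p\Big)^{1/p}.$$

Rounding a vector to $h\mathbb Z$ always means rounding each entry toward zero. Elementary calculus gives

$$\kappa:=\Delta_q^{q/2}=\frac q2\,\sup_{\lambda>0}\lambda^{1-q}(\sqrt8-\lambda),\tag{1}$$

$$J(x)=\max_{t\ge0}\tfrac12\big(\ln(1+t)-tx\big),\qquad J(x')\ge J(x)-\frac{(1-x)_+}2\ln\frac{x'}x.\tag{2}$$

The maximum is attained at $t=(1/x-1)_+$, and the inequality expresses the convexity of $y\mapsto J(e^y)$.

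Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$ and let $\gamma$ be standard Gaussian. We use Lindeberg's estimate and a Gaussian integral:

$$\Big|\mathbf E\phi\Big(\sum_ja_j\xi_j\Big)-\mathbf E\phi(\|a\|_2\gamma)\Big|\le C\|\phi'''\|_\infty\|a\|_\infty\|a\|_2^2,\tag{3}$$

$$\mathbf E\,e^{-t(z+\sqrt v\gamma)^2/2}=\frac1{\sqrt{1+tv}}\exp\Big(-\frac{tz^2}{2(1+tv)}\Big).\tag{4}$$

**Lemma 2.1** *If $1\le d=O(k)$ and $h\ge(d/m)^2$, the number of $d$-sparse $u\in(h\mathbb Z)^N$ with $[u]_q\le2$ is at most $\exp(m(d/k+o(1)))$.*

*Proof.* There are at most $(eN/d)^d=e^{dL}(em/d)^d$ supports of size $d$. Let $T:=1+2k/(dh^q)\le1+2(m/d)^{1+2q}$. On each support we have $\sum_j|u_j/h|^q\le dT$, which leaves at most

$$e^d\Big(\sum_{i\in\mathbb Z}e^{-|i|^q/T}\Big)^d\le(CT^{1/q})^d$$

vectors. Finally, $dL=md/k$ and $d\ln(m/d)=o(m)$. ■

**Lemma 2.2** *For each fixed finite set $Y\subset\mathbb R$, there is a function $G_Y\ge0$ of $A$ with $\mathbf Ee^{mG_Y}\le(e^2|Y|)^m$ such that, for all $y\in Y^m$ and $w\in\mathbb R^N$,*

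$$\frac1m\langle y,Bw\rangle\le\Big(1+\frac{|y|_2^2}2+o(1)\Big)[w]_1+G_Y\|w\|_\infty.\tag{5}$$

*In particular, with $G:=G_{\{-1,1\}}$,*

$$|Bw|_1\le2[w]_1+G\|w\|_\infty.\tag{6}$$

*Proof.* For each column $b_j$ of $B$, we have $\ln\mathbf Ee^{\pm\langle y,b_j\rangle}\le L(|y|_2^2/2+C_Yk^{-1/2})$. With $\tau_y:=L(1+|y|_2^2/2+C_Yk^{-1/2})$, it follows that

$$\mathbf E\exp\big((|\langle y,b_j\rangle|-\tau_y)_+\big)\le1+2e^{-L}=1+2m/N.$$

Define $mG_Y:=\max_{y\in Y^m}\sum_j(|\langle y,b_j\rangle|-\tau_y)_+$. The independence of the columns gives the moment bound, and $\langle y,Bw\rangle\le\tau_y\|w\|_1+mG_Y\|w\|_\infty$ gives (5). ■

The next two lemmas bound the probability that a linear combination of entries is small.

**Lemma 2.3** *Let $\mathcal L(t)$ be the supremum of $\mathbf P(|\sum_ja_j\xi_j|\le t)$ over all finite sequences $a$ with $\|a\|_2\ge1$. Then $\lim_{t\downarrow0}\mathcal L(t)\le p_\xi$.*

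*Proof.* Consider $t\to0$ and a sequence of unit vectors $a$ with $|a_1|\ge|a_2|\ge\cdots$. We may assume that $a_1\to\alpha$ and $a_2\to\beta$.

If $\beta\ne0$, condition on $\xi_3,\xi_4,\dots$. By tightness and weak convergence, the limit superior of the probabilities is at most $\sup_z\mathbf P(\alpha\xi+\beta\xi'=z)$. By the Cauchy–Schwarz inequality, this is at most $\sum_x\mathbf P(\xi=x)^2=\mathbf P(\xi=\xi')$.

If $\beta=0$, the sums converge in law to $\alpha\xi+\sqrt{1-\alpha^2}\,\gamma$, whose mass at $0$ is at most $\mathbf P(\xi=0)$. ■

**Lemma 2.4** *Let $x$ be $s$-sparse with $[x]_q\ge1-o(1)$. If $\rho_0>0$, assume also that $\|x\|_2^2=O(k)$. Then $X:=Bx$ satisfies, for each fixed $t>0$,*

$$\sup_{z\in\mathbb R}\mathbf E\,e^{-t(X_1+z)^2/2}\le\frac{1+o(1)}{\sqrt{1+t\sigma^2}}.\tag{7}$$

*Proof.* Write $X_1=\sigma\sum_ja_j\xi_j$ with $a:=x/(\sigma\sqrt k)$, so that $\|a\|_q^q\ge(1-o(1))s^{1-q/2}$.

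Suppose first that $\|a\|_2\le R$ for a fixed $R$. The entries of modulus larger than $s^{-1/4}$ contribute at most $R^2s^{(2-q)/4}=o(s^{1-q/2})$ to $\|a\|_q^q$. Deleting them leaves a vector $a'$ with $\|a'\|_2\ge1-o(1)$, by Hölder's inequality. Conditioning on the deleted terms only changes $z$. If $\rho_0>0$, then (3) and (4), applied to $a'$, prove (7).

If $\rho_0=0$, then $\sigma\to\infty$, and it suffices to bound the density of $\sum_ja_j\xi_j$ by $(1+o(1))/\sqrt{2\pi}$. Let $\varphi$ be the characteristic function of $\xi$ and let $b:=a'/\|a'\|_2$. By Fourier inversion and Hölder's inequality, the density of $\sum_jb_j\xi_j$ is at most

$$\frac1{2\pi}\prod_{j:\,b_j\ne0}\Big(\int_{\mathbb R}|\varphi(b_j\tau)|^{1/b_j^2}\,d\tau\Big)^{b_j^2}.$$

As $\|b\|_\infty\to0$, the integrals tend uniformly to $\sqrt{2\pi}$. Indeed, $|\varphi(\tau)|=1-\tau^2/2+o(\tau^2)$ near $0$, $|\varphi|$ is bounded away from $1$ elsewhere, and $\varphi\in L_2$. This settles the case $\|a\|_2\le R$.

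Finally, if $f$ is the density of $\xi$, the density of $\sum_ja_j\xi_j$ is always at most $\sqrt2\|f\|_\infty/\|a\|_2$, see [13, Theorem 1.2]. Taking $R:=2\sqrt\pi\|f\|_\infty$ covers the case $\|a\|_2>R$. ■

The last lemma is deterministic, and it is the source of the constant $\Delta_q$. In view of (4), define

$$H_t(D,D',v):=\frac12\Big(\ln(1+tv)+\frac{tD}{1+tv}-tD'\Big).$$

**Lemma 2.5** *For $D,D',n\ge0$ and $c>0$,*

$$D^{q/2}-D'^{\,q/2}\le\kappa\,c^q\Big(\frac q2\,n+\Big(1-\frac q2\Big)\sup_{t\ge0}H_t(D,D',nc^2)\Big).$$

*Proof.* Denote the supremum by $H\ge0$. We may assume $D>D'$. We may also assume $D',n>0$, since otherwise $H=\infty$. By the weighted arithmetic-geometric mean inequality, it suffices to prove

$$D^{q/2}-D'^{\,q/2}\le\kappa\,(nc^2)^{q/2}H^{1-q/2},$$

and by scaling we may take $nc^2=1$.

Let $b\in(0,1)$ solve $b^2D+b=D'$, and put $\beta:=1-b$. The choice $t=\beta/b$ gives $H\ge\beta^2D/2+J(b)$. For $0\le\tau\le1$, set

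$$\psi(\tau):=(1-\beta\tau)^2D+\tau(1-\beta\tau),\qquad\alpha(\tau):=\frac\beta{1-\beta\tau},\qquad\phi:=\frac{\alpha^2\psi}2.$$

Then $\psi(0)=D$, $\psi(1)=D'$, $\psi'=1-2\alpha\psi$, and

$$\int_0^1\phi=\frac12\int_0^1\Big(\beta^2D+\frac{\beta^2\tau}{1-\beta\tau}\Big)d\tau=\frac{\beta^2D}2+J(b)\le H.$$

With $\lambda:=(\psi\phi)^{-1/2}$, we deduce from (1) that

$$-(\psi^{q/2})'=\frac q2\,\psi^{q/2-1}(2\alpha\psi-1)=\frac q2\,\lambda^{1-q}(\sqrt8-\lambda)\,\phi^{1-q/2}\le\kappa\,\phi^{1-q/2}.$$

Integrating and using Jensen's inequality completes the proof. ■

## 3 Exponential Decay for the Probability of Cancellation

We first consider a single vector $X$, and we estimate the probability that the columns of $B$ cancel it at unit cost.

**Theorem 3.1** *Let $X\in\mathbb R^m$ be independent of $A$, with independent identically distributed coordinates satisfying (7) for each fixed $t>0$. Let $\eta=o(1)$. Then the event*

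$$\mathcal F:=\{\,|X+Bw|_1\le\eta\ \text{ for some $w$ with }[w]_q\le1\,\}$$

*has probability at most $\exp(-m(J(\delta)-o(1)))$.*

*Proof.* We may assume that $\delta\to\delta_0<1$, since otherwise $J(\delta)\to0$. Note that

$$1/\sigma=\sqrt{\delta/\Delta_q}\le Ce^{-J(\delta)}.$$

*Step 1: atypical matrices.* By (7) with $t=1$, the variable $X_1$ falls in any given interval of length $2$ with probability at most $C/\sigma$. Hence $\mathbf Ee^{-|X_1+z|/T}\le CT/\sigma$ for $T\ge1$. For any $d$ coordinates and any fixed shifts $z_i$, Markov's inequality gives

$$\mathbf P\Big(\sum_{i=1}^d|X_i+z_i|\le Td\Big)\le(CT/\sigma)^d,\qquad T\ge1.\tag{8}$$

Round a vector $w$ witnessing $\mathcal F$ to $u\in\mathbb Z^N$. Then $\|u\|_0\le k$ and $[w-u]_1\le1$, so $|X+Bu|_1\le3+G$ by (6). Lemma 2.1 and (8) give $\mathbf P(\mathcal F\mid A)\le(C(3+G)/\sigma)^m$. Since $(3+G)^2\le9e^G$, the Cauchy–Schwarz inequality and Lemma 2.2 yield

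$$\mathbf P(\mathcal F\cap\mathcal B)\le C^me^{-mJ(\delta)}\,\mathbf P(\mathcal B)^{1/2}$$

for every event $\mathcal B$ determined by $A$. Thus, for each fixed $Y$, there is a constant $\Gamma_Y$ with $\mathbf P(\mathcal F\cap\{G_Y>\Gamma_Y\})\le e^{-mJ(\delta)}$. We may therefore assume that $G_Y\le\Gamma_Y$ for $Y=\{-1,1\}$ and for one more set $Y$ chosen below.

*Step 2: discretization.* Fix $\epsilon\in(0,1/2)$. From now on, the constants $C$ do not depend on $\epsilon$. Put $\chi:=(1-\delta_0)(1/q-1/4)$ and $c_*:=\chi^{-1/q}$. Eventually,

$$\Big(1-\frac q2\Big)\frac{1-\delta}q\le\chi\le\frac{1-\delta}q.\tag{9}$$

Let $0<h<\min\{1,c_*\}$ be chosen shortly in terms of $\epsilon$, and let $c_1>\dots>c_M$ be the multiples of $h$ in $(0,c_*]$. (In this proof, $c_1$ and $c_2$ are unrelated to the constants of Section 1.)

Round $w$ to $u\in(h\mathbb Z)^N$ and put $z:=w-u$. Write $u=u_0+\dots+u_M$, where $u_0$ carries the entries of modulus larger than $c_*$ and $u_\ell$ carries those of modulus $c_\ell$. With $n_\ell:=\|u_\ell\|_0/k$, we have

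$$\frac{n_0}\chi+\sum_{\ell=1}^Mc_\ell^qn_\ell\le[u]_q\le1.\tag{10}$$

Set $r_\ell:=X+B(u_0+\dots+u_\ell)$. The entries of $w-u_0-\dots-u_\ell$ are bounded in modulus by those of $w$ and by $c_*+1$. Hence (6) gives $|r_\ell|_1\le C$ for $0\le\ell\le M$ and $|Bz|_1\le C$, with $C$ independent of $h$. By Markov's inequality, there is a set $U$ of $m':=\lceil(1-\epsilon)m\rceil$ rows such that, for $i\in U$,

$$|(Bz)_i|\le\frac C\epsilon,\qquad\max_\ell|r_{\ell,i}|\le T:=\frac{C(M+1)}\epsilon,\qquad|r_{M,i}+(Bz)_i|\le\frac{3\eta}\epsilon.$$

Define $D_\ell:=\frac1{m'}\sum_{i\in U}r_{\ell,i}^2$.

We now estimate $D_M$. Let $r$ agree with $Bz$ on $U$ and vanish elsewhere. If $|r|_2>\epsilon$, let $y$ be the rounding of $\sqrt2\,r/|r|_2$ to $\epsilon\mathbb Z$. Its entries lie in $Y:=\epsilon\mathbb Z\cap[-C/\epsilon^2,C/\epsilon^2]$, a set which does not depend on $h$. By (5),

$$(\sqrt2-\epsilon)|r|_2\le\frac1m\langle y,Bz\rangle\le(2+o(1))[z]_1+\Gamma_Yh.$$

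Choose $h$ so that $\Gamma_Yh\le\epsilon$, and also $h^{1-q}\le\epsilon$ if $q<1$. Since $[z]_1\le1$, we obtain $\sqrt{D_M}\le\sqrt2\,[z]_1+C\epsilon$, whether or not $|r|_2>\epsilon$. If $q<1$, then $[z]_1\le h^{1-q}\le\epsilon$. If $q=1$, then $[z]_1\le1-[u]_1$ and $\kappa=\sqrt2$. In both cases,

$$D_M^{q/2}\le\kappa(1-[u]_q)+C\epsilon^q.\tag{11}$$

*Step 3: an improbable intermediate stage.* The triples $(D_{\ell-1},D_\ell,n_\ell)$ lie in the compact set $[0,T^2]^2\times[0,h^{-q}]$. By Lemma 2.5 and a finite covering argument, there is a finite set $\mathcal T\subset[0,\infty)$, independent of the dimensions, with the following property. For each $\ell\ge1$, some $t_\ell\in\mathcal T$ satisfies

$$D_{\ell-1}^{q/2}-D_\ell^{q/2}\le\kappa c_\ell^q\Big(n_\ell+\Big(1-\frac q2\Big)(\mathcal H_\ell-n_\ell)\Big)+\frac\epsilon M,\qquad\mathcal H_\ell:=H_{t_\ell}(D_{\ell-1},D_\ell,n_\ell c_\ell^2).$$

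Put

$$W:=\max_{0\le\ell\le M}\ \sum_{j=1}^\ell\big(\mathcal H_j-(1+2\epsilon)n_j\big)\ge0.$$

The weights $c_\ell^q$ decrease and do not exceed $1/\chi$. Summation by parts and (10) therefore give $\sum_\ell c_\ell^q(\mathcal H_\ell-n_\ell)\le W/\chi+2\epsilon$.

Let $D_*$ be the least positive multiple of $\epsilon^2$ with $D_*\ge D_0$. Adding the $M$ inequalities above and using (10) and (11), we find

$$\Big(\frac{D_*}{\Delta_q}\Big)^{q/2}\le1+\frac{(1-q/2)W-n_0}\chi+C\epsilon^q.$$

In view of $\ln x\le x-1$ and (9), this implies

$$\Theta:=\frac{1-\delta}2\ln\frac{D_*}{\Delta_q}\le\frac{1-\delta}q\Big(\Big(\frac{D_*}{\Delta_q}\Big)^{q/2}-1\Big)\le W-n_0+C\epsilon^q.$$

Since $n_0\le\chi$, there is an $\ell\in\{0,\dots,M\}$ such that

$$\sum_{j=1}^\ell\mathcal H_j\ge(1+2\epsilon)n+\Theta-C\epsilon^q,\qquad\text{where } n:=n_0+\dots+n_\ell.\tag{12}$$

*Step 4: the union bound.* Fix $\ell$, $U$, $D_*$, $t_1,\dots,t_\ell$, and the vector $u_0+\dots+u_\ell$, which determines its summands. Let $\mathcal E$ be the event that $D_0\le D_*$, that $|r_0|_1\le C$, that $|r_{j,i}|\le T$ for all $i\in U$ and $j<\ell$, and that (12) holds.

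The $u_j$ have disjoint supports. Condition on $X$ and on the columns used by $u_0,\dots,u_{j-1}$, and suppose that $|r_{j-1,i}|\le T$ on $U$. By (3) and (4), for $i\in U$ and $v:=n_jc_j^2$, the conditional expectation of $e^{-t_jr_{j,i}^2/2}$ equals

$$\frac{1+o(1)}{\sqrt{1+t_jv}}\exp\Big(-\frac{t_jr_{j-1,i}^2}{2(1+t_jv)}\Big).$$

The error is uniform, because the additive error in (3) is $O(k^{-1/2})$ and the main term is bounded below. As the rows are independent, the conditional expectation of $e^{m'\mathcal H_j}$ is $e^{o(m)}$. Successive conditioning, Markov's inequality, and $(1+2\epsilon)m'\ge m$ give

$$\mathbf P(\mathcal E)\le\mathbf P(D_0\le D_*,\ |r_0|_1\le C)\,\exp(-mn-m'\Theta+C\epsilon^qm).$$

To bound the first factor, condition on $A$ and treat the rows inside and outside $U$ separately. For the rows in $U$, apply Markov's inequality and (7) with $t=(1/D_*-1/\sigma_0^2)_+$. By (2), the probability that $D_0\le D_*$ is at most

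$$\exp\big(-m'J(D_*/\sigma^2)+o(m)\big)\le\exp\big(-m'(J(\delta)-\Theta)+o(m)\big).$$

For the other $m-m'=\lfloor\epsilon m\rfloor$ rows, (8) bounds the probability that $\sum_{i\notin U}|r_{0,i}|\le Cm$ by

$$\big(C/(\epsilon\sigma)\big)^{m-m'}\le(C/\epsilon)^{\epsilon m}e^{-(m-m')J(\delta)}.$$

Altogether, with $\epsilon':=\epsilon^q+\epsilon\ln(1/\epsilon)$,

$$\mathbf P(\mathcal E)\le\exp\big(-m(J(\delta)+n-C\epsilon')\big).$$

The integer $nk$ takes $O(k)$ values. For each of them, Lemma 2.1 leaves at most $e^{m(n+o(1))}$ vectors $u_0+\dots+u_\ell$. There are at most $(e/\epsilon)^{\epsilon m}$ sets $U$, and boundedly many choices for the other data. Hence $\mathbf P(\mathcal F)\le\exp(-m(J(\delta)-C\epsilon'))$. Since $\epsilon$ is arbitrary, the theorem follows. ■

## 4 Construction of Null Vectors

We now show that the preceding estimate is attained. Set aside $2m$ disjoint groups of $\nu:=\lfloor N/(4m)\rfloor$ columns each, and $4m$ further columns. Note that $\ln\nu=L-O(1)$. A *selection* from some of the groups is a $0/1$ vector that picks one column from each of them.

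**Lemma 4.1** *Fix $\epsilon>0$. Let $y\in\mathbb R^m$ satisfy $|y|_2^2\le2-\epsilon$ and $\|y\|_\infty=O(k^{1/4})$. Let $K\ge k^{1/4}$, consider $d\ge\epsilon k$ groups, and put $n:=d/k$. With probability at least $\frac12\exp(-Cd-4m/K^2)$, some selection $u$ from these groups satisfies*

$$Bu=ny+\sqrt n\,g,\qquad\|g\|_\infty\le K,\qquad|g|_2^2\le1+o(1),\qquad|\langle g,y\rangle|=o(m).$$

*The constant $C$ and the error terms are uniform in $y$, $K$ and $d$.*

*Proof.* Define $\theta_i$ by $\Lambda'(\theta_i)=y_i/\sqrt k$, so that $\theta_i=(1+o(1))y_i/\sqrt k$. For a column $a$ of $A$, put $Z(a):=\exp\sum_i(\theta_ia_i-\Lambda(\theta_i))$. In each group, pick a column with probability proportional to $Z$. By Jensen's inequality, the density of the chosen column with respect to the original law is at least

$$\frac{\nu Z}{Z+\nu-1}\ge\frac Z{1+Z/\nu}.$$

Let $Q$ be the law of $d$ independent columns $a_1,\dots,a_d$, each with density $Z$. The law of the chosen columns dominates the measure $\prod_j(1+Z(a_j)/\nu)^{-1}\,dQ$.

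Under $Q$, the variables $g_i=d^{-1/2}\sum_j(a_{ij}-y_i/\sqrt k)$ are independent and centered, with variance $1+o(1)$ and bounded fourth moments. Thus

$$Q(\|g\|_\infty\le K)\ge(1-2/K^2)^m\ge e^{-4m/K^2}.$$

Let $Q'$ be $Q$ conditioned on this event, with expectation $\mathbf E'$. The rows are still independent under $Q'$. Moreover, $\mathbf E'g_i=O(1/K)$, $\mathbf E'g_i^2\le1+o(1)$, and $\mathbf E'g_i^4=O(1)$. By Chebyshev's inequality, the required properties of $g$ hold with $Q'$-probability $1-o(1)$.

The columns are exchangeable under $Q'$, so $\mathbf E'a_{ij}=y_i/\sqrt k+\mathbf E'g_i/\sqrt d$. It follows that

$$\mathbf E'\ln Z(a_j)=(1+o(1))\frac{L|y|_2^2}2+O(L/K)\le\ln\nu-\frac{\epsilon L}4.$$

The $Q'$-variance of $\ln Z(a_j)$ is $O(\sum_i\theta_i^2)=O(L)$. From $(x-b)_+\le x^2/(4b)$ for $b>0$, we get $\mathbf E'\ln(1+Z(a_j)/\nu)=O(1)$. Hence $\prod_j(1+Z(a_j)/\nu)\le e^{Cd}$ with $Q'$-probability at least $3/4$. Combining these estimates proves the lemma. ■

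**Theorem 4.1** *Fix $0<D<\Delta_q$, and let $r\in\mathbb R^m$ satisfy $|r|_2^2\le D$ and $\|r\|_\infty\le k^{1/4}$. With probability at least $e^{-o(m)}$, uniformly in $r$, there is a vector $w$, supported on the last $m$ groups and the $4m$ further columns, such that $Bw=r$ and $[w]_q\le1$.*

*Proof.* We reduce the residual in successive rounds, each using fresh groups and conditioned on the earlier rounds. The current residual is always denoted by $r$.

*First stage.* By (1), there are $0<a<\sqrt2$ and $\lambda>0$ with $\frac q2\lambda^{1-q}(2a-\lambda)>D^{q/2}$. As $n\to0$,

$$1-\big((1-n\lambda a)^2+n\lambda^2\big)^{q/2}\sim\frac q2\,n\lambda(2a-\lambda).$$

We can therefore fix $n>0$ and $\beta\in(0,1)$ such that

$$\beta^2>(1-n\lambda a)^2+n\lambda^2,\qquad\mu:=\frac{n\lambda^qD^{q/2}}{1-\beta^q}<1.$$

Suppose that $|r|_2\le\varrho$ and $\|r\|_\infty=O(k^{1/4})$, with $\varrho$ fixed. Apply Lemma 4.1 with $y=ar/\varrho$, $K=k^{1/4}$ and $d=\lfloor nk\rfloor$, and add $\lambda\varrho u$ to $w$. This adds at most $n\lambda^q\varrho^q$ to $[w]_q$. With $n':=d/k\to n$, the new residual is

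$$(1-n'\lambda a)\,r-\lambda\varrho\sqrt{n'}\,g.$$

Its $|\cdot|_2$-norm is at most $\beta\varrho$, and its entries are $O(k^{1/4})$. Starting from $\varrho=\sqrt D$, a bounded number of rounds brings $\varrho$ down to a constant $\varrho_1$ as small as we wish, at total cost at most $\mu$.

*Second stage.* For $j=1,\dots,j_*:=\lceil L^{1/4}\rceil$, put $\varrho_j:=2^{1-j}\varrho_1$. Suppose that $|r|_2\le\varrho_j$ and $\|r\|_\infty=O(k^{1/4}\varrho_j)$. Apply Lemma 4.1 with $y=r/\varrho_j$, $K=jk^{1/4}$ and $d=\lceil16j^2k\rceil$. With $n_j:=d/k$, add $(\varrho_j/n_j)u$ to $w$. The new residual is $-\varrho_jg/\sqrt{n_j}$. Its $|\cdot|_2$-norm is at most $\varrho_{j+1}$, and its entries are at most $k^{1/4}\varrho_{j+1}$ in modulus. The cost of this stage is at most $\sum_j17j^2\varrho_j^q$, which is less than $(1-\mu)/2$ if $\varrho_1$ is small enough.

The two stages use $O(kL^{3/4})=o(m)$ groups, and the sum of $m/K^2$ over all rounds is $O(m/\sqrt k)$. Thus all rounds succeed with probability at least $e^{-o(m)}$.

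*Last step.* The Bai–Yin theorem [2] applies to independent identically distributed entries with mean $0$, variance $1$ and finite fourth moment. It states that the least singular value of such an $m\times4m$ matrix is $(1+o(1))\sqrt m$ with probability tending to one. On this event, the further columns provide a solution of $Bz=r$ with $\|z\|_2\le2\sqrt k\,|r|_2$. By Hölder's inequality,

$$[z]_q\le CL^{1-q/2}|r|_2^q\le CL\,2^{-qj_*}\to0.$$

Adding $z$ to $w$ finishes the construction. ■

It remains to produce a sparse vector whose image is small.

**Theorem 4.2** *Fix $D>0$. With probability at least $\exp\big(-m\big((J(D/\sigma^2)-\rho)_++o(1)\big)\big)$, there is an $s$-sparse vector $x$, supported on the first $s$ groups, such that*

$$[x]_q=1,\qquad|Bx|_2^2\le D,\qquad\|Bx\|_\infty\le k^{1/4}.$$

*Proof.* Take $x=\rho^{-1/q}u$, where $u$ is a selection from the first $s$ groups. Then $[x]_q=1$ and $X:=Bx=\sigma V$, where the $V_i$ are independent copies of $s^{-1/2}(\xi_1+\dots+\xi_s)$. Call $u$ good if the other two conditions hold.

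Fix $t>(1/D-1/\sigma_0^2)_+$, so that $D_t:=1/(t+\sigma_0^{-2})<D$. For $j=0,2,4$, we have

$$\mathbf E\big(X_1^je^{-tX_1^2/2}\,\mathbf 1_{\{|X_1|\le k^{1/4}\}}\big)=(1+o(1))\,\mathbf E\big((\sigma\gamma)^je^{-t\sigma^2\gamma^2/2}\big).$$

If $\rho_0>0$, this follows from the central limit theorem. If $\rho_0=0$, it follows from dominated convergence and Gnedenko's local limit theorem [12, Chapter VII]: when $\xi$ has a bounded density, the density of $V_1$ converges uniformly to the standard Gaussian density.

Reweight the law of each $X_i$ by $e^{-tX_i^2/2}\mathbf 1_{\{|X_i|\le k^{1/4}\}}$ and normalize. The normalizing constant is $(1+o(1))(1+t\sigma^2)^{-1/2}$. Under the new law, $|X|_2^2\to D_t$ in probability. Changing the measure back and using (2), we get

$$\mathbf P(u\text{ is good})\ge\Big((1-o(1))\frac{e^{tD_t/2}}{\sqrt{1+t\sigma^2}}\Big)^m\ge e^{-m(J(D_t/\sigma^2)+o(1))}.$$

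Letting $t$ decrease to $(1/D-1/\sigma_0^2)_+$ yields

$$\mathbf P(u\text{ is good})\ge e^{-m(J(D/\sigma^2)+o(1))}.$$

This proves the theorem when $\rho_0=0$.

Assume now that $\rho_0>0$. Put $\delta':=D/\sigma_0^2$ and $t_0:=(1/\delta'-1)_+$. Consider selections $u,u'$ with $\omega s$ columns in common, and let $t:=(1-\omega/2)t_0$. By the central limit theorem, uniformly in $\omega\in[0,1]$,

$$\mathbf E\,e^{-t(V_1^2+V_1'^2)/2}=\frac{1+o(1)}{\sqrt{(1+a_+t_0)(1+a_-t_0)}},\qquad a_\pm:=\Big(1-\frac\omega2\Big)(1\pm\omega).$$

We have $a_++a_-=2-\omega$ and $a_+^2+a_-^2=(2-\omega)(1-\omega(1-\omega)^2/2)\le2-\omega$. The Cauchy–Schwarz inequality then gives, for $\tau\ge0$,

$$\frac{a_+}{1+a_+\tau}+\frac{a_-}{1+a_-\tau}\ge\frac{2-\omega}{1+\tau}.$$

Integrating over $[0,t_0]$ shows that $(1+a_+t_0)(1+a_-t_0)\ge(1+t_0)^{2-\omega}$. If $u$ and $u'$ are both good, then $|V|_2^2+|V'|_2^2\le2\delta'+o(1)$. By Markov's inequality and (2),

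$$\mathbf P(u\text{ and }u'\text{ are good})\le e^{-m((2-\omega)J(\delta')-o(1))}.$$

There are $\nu^s=e^{m(\rho_0+o(1))}$ selections, and at most $2^s\nu^{(2-\omega)s}$ pairs with overlap $\omega$. Let $\mathcal N$ be the number of good selections and put $\zeta:=\rho_0-J(\delta')$. Then

$$\mathbf E\mathcal N\ge e^{m(\zeta-o(1))},\qquad\mathbf E\mathcal N^2\le e^{m(\max\{\zeta,2\zeta\}+o(1))}.$$

Therefore $\mathbf P(\mathcal N>0)\ge(\mathbf E\mathcal N)^2/\mathbf E\mathcal N^2\ge e^{m(\min\{\zeta,0\}-o(1))}$, as required. ■

## 5 Sparse Recovery

We use the null space characterization of $\ell_q$-recovery [9, Section 4.1]. After normalization, it says that recovery fails if and only if there are vectors $x,w$ with disjoint supports such that

$$x\text{ is $s$-sparse},\qquad[x]_q=1,\qquad[w]_q\le1,\qquad A(x+w)=0.\tag{13}$$

In particular, $F$ is nondecreasing in $s$ and in $N$.

*Proof of Theorem 1.1.* We first work under the standing assumption of Section 2.

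*Lower bound.* Fix $D<\Delta_q$. Apply Theorem 4.2, and then apply Theorem 4.1 to $r=-Bx$. The two theorems involve disjoint sets of columns, and together they produce (13). Letting $D$ increase to $\Delta_q$ and using (2), we obtain

$$F\ge\exp\big(-m(I_q(\rho)+o(1))\big).\tag{14}$$

Recovery also fails if the first column vanishes or if the first two columns coincide. Hence $F\ge p_\xi^m$, whatever the distribution.

*Upper bound.* If $\rho_0>0$, fix a large $R$ and consider first the solutions of (13) with $\|x\|_2\le R\sqrt k$. If $\rho_0=0$, consider all solutions.

Round $x$ to $x'\in(h\mathbb Z)^N$, where $h:=(s/m)^2$. Then $[x']_q\ge1-\rho h^q=1-o(1)$. If $G\le m/s$, then (6) gives

$$|Bx'+Bw|_1\le(2\rho+m/s)h=o(1).$$

The event $G>m/s$ has probability at most $(2e^{2-m/s})^m$. This is negligible, since $I_q(\rho)=O(\ln(m/s))$.

For a fixed $x'$, the vector $X=Bx'$ satisfies (7) by Lemma 2.4. It is independent of the columns that $w$ may use. After replacing the columns in the support of $x'$ by independent copies, we can apply Theorem 3.1. Its bound is uniform in $x'$, because it holds along every sequence of choices. By Lemma 2.1, there are at most $e^{m(\rho+o(1))}$ vectors $x'$. So the solutions under consideration exist with probability at most

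$$\exp\big(-m(I_q(\rho)-o(1))\big).\tag{15}$$

When $\rho_0=0$, we have $I_q(\rho)=-\frac12\ln(e\Delta_q\rho^{2/q-1})+o(1)$. Thus (14) and (15) prove (b).

When $\rho_0>0$, we must still consider solutions with $\|x\|_2>R\sqrt k$. Rescaling $x+w$ gives a null vector $v$ with $\|v\|_2=\sqrt k$ and $[v]_q\le2R^{-q}$. Round $v$ to $u\in(R^{-1/2}\mathbb Z)^N$. Then

$$\|u\|_0\le2R^{-q/2}k,\qquad[v-u]_2\le[v-u]_1\le2R^{-q},$$

so that $\|u\|_2\ge\sqrt k/2$ for large $R$. If $G\le R^{1/4}$, then (6) gives

$$|Bu|_1\le4R^{-q}+R^{-1/4}=:\epsilon^2.$$

At least $(1-\epsilon)m$ entries of $Bu$ are then at most $\epsilon$ in modulus. By Lemmas 2.1 and 2.2, these solutions exist with probability at most

$$\big(2e^{2-R^{1/4}}\big)^m+\Big(e^{2R^{-q/2}+o(1)}\,(e/\epsilon)^\epsilon\,\mathcal L(2\epsilon)^{1-\epsilon}\Big)^m.$$

Add this to (15), take $m$-th roots, and let first the dimensions and then $R$ tend to infinity. Lemma 2.3 gives

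$$\limsup F^{1/m}\le\max\{e^{-I_q(\rho_0)},p_\xi\}.$$

Together with the lower bounds, this proves (a) when $\rho_0>0$.

Finally, let $\rho_0=0$ and let $\xi$ be an arbitrary pre-Gaussian variable. For any fixed $\rho_1>0$, replacing $s$ by $\lceil\rho_1k\rceil$ can only increase $F$. Hence $\limsup F^{1/m}\le\max\{e^{-I_q(\rho_1)},p_\xi\}$. Letting $\rho_1\to0$ and recalling that $F\ge p_\xi^m$ completes the proof. ■

*Proof of Corollary 1.1.* We claim that, for some $s_0$, the bound $F\le e^{-c_1m}$ holds whenever $s\ge s_0$, $N\ge s_0s$, and $m\ge m_0:=\lceil c_2s\ln(N/s)\rceil$. Otherwise there are counterexamples with $s\to\infty$ and $N/s\to\infty$.

Split the rows into blocks whose sizes lie in $[m_0,2m_0)$. By (13), failure for $A$ implies failure for every block, and the blocks are independent. So one block is itself a counterexample, and we may assume $m<2m_0$. Then $N/m\to\infty$ and $\ln(N/m)\sim\ln(N/s)$. Along a subsequence, $\rho\to\rho_0\le1/c_2$. Since $I_q$ is nonincreasing, this contradicts Theorem 1.1(a).

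For arbitrary $1\le s\le N$, apply the claim to $s':=s+s_0$ and $N':=\lfloor s'(s_0+N/s)\rfloor$, and use the monotonicity of $F$.

For the converse, take $N=s^2$ and $m=\lceil c_2(s+s_0)\ln(s_0+s)\rceil$. As $s\to\infty$, we have $\rho\to1/c_2$. By Theorem 1.1(a), $-m^{-1}\ln F$ tends to $\min\{I_q(1/c_2),\ln(1/p_\xi)\}$, which rules out any larger $c_1$. ■

**Remark 5.1** *For $\rho_0\ge\rho_q$, Theorem 1.1 states that $F=e^{-o(m)}$. This excludes every exponential guarantee, but it does not assert that $F\to1$. The proof gives no explicit value of $s_0$. As in [7], the results for $q<1$ concern global minimizers of* (P$_q$). *The density bound quoted in Lemma 2.4 combines theorems of Rogozin and of Ball, and the use of Hölder's inequality there follows Ball's cube slicing argument, see [11].*

## References

[1] Abdalla, P. and C. Kümmerle, Dictionary-sparse recovery from heavy-tailed measurements, arXiv:2101.08298.

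[2] Bai, Z. D. and Y. Q. Yin, Limit of the smallest eigenvalue of a large dimensional sample covariance matrix, Ann. Probab., 21(1993), 1275–1294.

[3] Chartrand, R. and V. Staneva, Restricted isometry properties and nonconvex compressive sensing, Inverse Problems, 24(2008), 035020.

[4] Dirksen, S., G. Lecué, and H. Rauhut, On the gap between RIP-properties and sparse recovery conditions, arXiv:1504.05073.

[5] Donoho, D. L. and J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, J. Amer. Math. Soc., 22(2009), 1–53.

[6] Donoho, D. L. and J. Tanner, Exponential bounds implying construction of compressed sensing matrices, error-correcting codes, and neighborly polytopes by random sampling, IEEE Trans. Inf. Theory, 56(2010), 2002–2016.

[7] Foucart, S. and M.-J. Lai, Sparse recovery with pre-Gaussian random matrices, preprint, August 7, 2009.

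[8] Foucart, S. and M.-J. Lai, Sparse recovery with pre-Gaussian random matrices, Studia Math., 200(2010), 91–102.

[9] Foucart, S. and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[10] Lecué, G. and S. Mendelson, Sparse recovery under weak moment assumptions, J. Eur. Math. Soc., 19(2017), 881–904.

[11] Nazarov, F. and A. Podkorytov, Ball, Haagerup, and distribution functions, Oper. Theory Adv. Appl., 113, Birkhäuser, 2000, 247–267.

[12] Petrov, V. V., *Sums of Independent Random Variables*, Springer, 1975.

[13] Rudelson, M. and R. Vershynin, Small ball probabilities for linear images of high-dimensional distributions, Int. Math. Res. Not., (2015), 9594–9617.

[14] Stojnic, M., Random linear systems with sparse solutions – asymptotics and large deviations, arXiv:1612.06361.

[15] Tikhomirov, K., Singularity of random Bernoulli matrices, Ann. of Math., 191(2020), 593–634.

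[16] Venkataramanan, R., A. Joseph, and S. Tatikonda, Lossy compression via sparse linear regression: performance under minimum-distance encoding, arXiv:1202.0840.

[17] Venkataramanan, R., T. Sarkar, and S. Tatikonda, Lossy compression via sparse linear regression: computationally efficient encoding and decoding, arXiv:1212.1707.

[18] Wang, M., W. Xu, and A. Tang, On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$, arXiv:1011.5936.
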